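\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}{Definition}
\newcommand{\qed}{\hfill{$\rule{6pt}{6pt}$}}
\newenvironment{proof}{\noindent{\bf Proof}:}{\qed\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\av}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}

\begin{document}
\title{A quantum player without discord can beat all efficient classical players, assuming LWE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discord is often regarded as the weakest form of quantum correlation that a quantum advantage requires. We show that, if Learning with Errors (LWE) is classically hard, a superpolynomial and efficiently verifiable advantage needs none. We construct a symmetric zero-sum game with payoffs in $[-1,1]$, an efficient classical referee, and only classical messages. Efficient classical players draw, up to a negligible amount, while a quantum player gets payoff negligibly close to $1$ against each of them. She uses two-body gates on qudits of constant dimension, a mixed product input, and intermediate measurements. For all but an exponentially unlikely set of instances, her whole state, including every measurement record, has exactly zero discord after every gate. The same strategy can be run on qubits with no entanglement, and it can be made non-interactive in the random oracle model. We also show that discord-free qubit circuits with intermediate measurements cannot be efficiently sampled classically to exponential accuracy, assuming a subexponential form of LWE and that the polynomial hierarchy does not collapse.
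\end{abstract}

\section{Introduction}

What makes a quantum computer stronger than a classical one? For pure states, entanglement is indispensable, as shown by Jozsa and Linden \cite{JL03}, who left the case of mixed states open. There attention has moved to \emph{discord} \cite{OZ02}, a weaker correlation that has been proposed as the source of the power of one clean qubit \cite{DSC08}. A state has no discord with respect to any of its parts exactly when it is diagonal in a product of local bases. Such a state is called \emph{concordant}. It is just a probability distribution written in some bases, so one expects a machine that passes only through such states to be classical in disguise. Eastin \cite{Eas10} proved this for unitary circuits of one- and two-qubit gates with a product input and final measurements. Cable and Browne \cite{CB15} enlarged the simulable class, and the general question remained open.

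Wei and Zhang \cite{WZ15} challenged the role of discord from the side of game theory. They required a fair contest: a zero-sum game, played on a symmetric shared state, in which two classical players are at equilibrium. They found a concordant state of two qutrits on which a quantum player nevertheless gains. Their classical player, however, is confined to the computational basis, while the state is diagonal in another, publicly known, basis. If she could read her share in that basis, she could imitate the quantum player. More recently, Wang, Scarpa and Winter \cite{WSW26} showed that separable advice can outperform all classical advice in Bayesian games, using states that are classical on one side only. These results leave the following question.

\begin{quote}
\emph{Can a player who never holds any discord defeat every efficient classical player, in a fair game where everything exchanged is classical?}
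\end{quote}

We show that the answer is Yes, assuming that LWE with polynomial modulus is hard for classical circuits. The quantum player's payoff is negligibly close to the maximum (Theorem \ref{thm:main}). She uses a fixed finite set of two-qudit gates of constant dimension, together with intermediate measurements. Except on exponentially unlikely instances, her discord is exactly zero at all times. We then derive a version on qubits without entanglement, and a non-interactive version in the random oracle model. Under stronger assumptions, we also rule out exponentially accurate classical simulation of discord-free qubit circuits with intermediate measurements, with no interaction or oracle (Theorem \ref{thm:qubit}).

\paragraph{A state whose basis is hidden}
Take random bits $x,y$ and prepare the Bell state with $Z\otimes Z=(-1)^x$ and $X\otimes X=(-1)^y$. If a record of $x$ survives and none of $y$, the pair is diagonal in the $Z$ basis. In the opposite case it is diagonal in the $X$ basis. Our player encrypts $x$ and $y$ under two keys, one of which secretly destroys its message. So one of the two cases holds, and nobody without the secret can tell which. She then applies gates that are classical in both bases. As in \cite{WZ15}, the classical player lacks the right basis, but now this follows from a hardness assumption and is not a rule of the game. The main work is to carry out a classically hard task with such gates in constant dimension.

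\paragraph{Earlier work}
Eastin already identified degeneracy, which can conceal the eigenbasis, as the obstacle to simulation; see also \cite{CB15,DMM25}. Das and Priyadarshi \cite{DP26} proposed degenerate concordant circuits for verifying a remote processor. We know of no earlier reduction from a standard assumption showing that such circuits are hard to simulate. Separable states were known to give small advantages in oracle problems \cite{BBKM04}, and universal computation is possible with small but nonzero entanglement \cite{VdN13}.

Cryptographic tests of quantumness originate in \cite{BCM+18}. The outer form of our test is the computational Bell test of \cite{KCVY22,KLVY23}, in the version of \cite{ABCC24,BK24}: the player prepares a state in a basis hidden from her, and then plays one side of the CHSH game. The provers in those works prepare highly entangled states, and what is new here is a preparation without discord. We also use lossy encryption \cite{Reg09,PVW08}, Kitaev's digit-by-digit phase estimation \cite{Kit95}, and angular synchronization \cite{Sin11,BSS13}.

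\paragraph{Scope}
As in \cite{DSC08,Eas10}, discord refers to the density matrix of the machine for a fixed classical input. The same gates would entangle a pure initial state. Our proofs need intermediate measurements, and we claim no speed-up for a decision problem.

\section{Preliminaries}

Let $\T=\mathbb{R}/\Z$ and $e(\alpha)=\exp(2\pi i\alpha)$. For an element of $\T$ or $\Z_Q$, $|\cdot|$ is its distance from $0$. Throughout, $n$ is a sufficiently large security parameter. An \emph{efficient classical player} is a family of randomized classical circuits of polynomial size.

A \emph{circuit} acts on registers of dimension $q$, each starting in $\ket{0}$ or in the maximally mixed state. A \emph{step} is a unitary on at most three registers, or a measurement of one register in the computational basis. A measured register stays in the system and holds its outcome. Afterwards it may be used only as a classical control. Nothing is discarded.

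\begin{Def}
A circuit is \emph{discord-free} if, after every step, the density matrix of all its registers is diagonal in some product of one-register orthonormal bases.
\end{Def}

The state conditioned on any measurement outcomes is then concordant as well. A player's circuit is computed from the referee's messages in deterministic polynomial time, and her messages are measurement outcomes. Our referee's messages do not depend on the player's, so we may regard them as a fixed input.

Let $\omega=e(1/q)$. We say that $\ket{x}$ has \emph{position} $x$, and that
$F\ket{p}=\ket{\widehat p}=q^{-1/2}\sum_x\omega^{px}\ket{x}$ has \emph{momentum} $p$. We use three elementary facts.
\begin{enumerate}
\item A unitary or measurement on one register preserves concordance.
\item The gate that adds $k$ times one register to another permutes two product bases:
\begin{equation}\label{eq:add}
\ket{x}\ket{x'}\mapsto\ket{x}\ket{x'+kx},\qquad
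\ket{\widehat p}\ket{\widehat{p'}}\mapsto\ket{\widehat{p-kp'}}\ket{\widehat{p'}}.
\end{equation}
\item Suppose that the whole state is diagonal in position. Applying $F$ to a register and measuring it leaves that register uniform and independent of the rest, whose marginal is unchanged. We call this \emph{erasing} the register.
\end{enumerate}
For $q\geq4$, the gates $\ket{x}\ket{x'}\mapsto\ket{x}\ket{x'+g(x)}$, with $g:\Z_q\to\Z_q$, evaluate any Boolean circuit into fresh registers. For instance, one computes AND by adding two bits and testing for $2$. For even $q$, maximally mixed registers supply fair coins.

Let $Q=2^\ell$, with $\ell$ even and $n^7\leq Q<4n^7$. Let $\chi$ be a symmetric distribution on the integers in $[-n,n]$ that can be sampled efficiently from polynomially many coins, such as a truncated discrete Gaussian of width $n^{2/3}$.

\begin{Def}
An \emph{LWE matrix} $P\in\Z_Q^{m\times(n+1)}$ with \emph{secret} $s=(1,s_1,\ldots,s_n)$ is drawn as follows. The $s_i$ and the entries of $d\in\Z^m$ are independent samples of $\chi$. Columns $1,\ldots,n$ of $P$ are uniform, and column $0$ is determined by $Ps=d$.

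The \emph{LWE assumption} says that for every polynomial $m$, classical circuits of polynomial size distinguish $P$ from a uniform matrix with negligible advantage. The \emph{subexponential LWE assumption} says that, for some fixed $\delta\in(0,1)$, this advantage is eventually at most $2^{-n^\delta}$.
\end{Def}
This is Regev's problem \cite{Reg09} in the normal form of \cite{ACPS09}.

\section{A quantum player without discord}

We start with the encryption. It is Regev's scheme, with enough rows to make the loss of the message exact. Let $m=Qn^2$. A key is a matrix $P\in\Z_Q^{m\times(n+1)}$, and a bit $\mu$ is encrypted as
\[
\xi^TP+(\mu Q/2,0,\ldots,0),\qquad \xi\in\{0,1\}^m\text{ uniform}.
\]
Longer messages are encrypted bit by bit with fresh coins. Call $P$ \emph{lossy} if $\xi^TP$ is exactly uniform. The ciphertext is then independent of the message.

\begin{Lem}\label{lem:enc}
A uniform key is lossy with probability at least $1-2^{-n}$. If the key is an LWE matrix, its secret decrypts a bit with error probability at most $2^{-n}$ over the key and the coins.
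\end{Lem}
\begin{proof}
Fix a nonzero $y\in\Z_Q^{n+1}$. For a uniform row $P_i$, the value $P_iy$ is uniform on a nonzero subgroup of $\Z_Q$, and every such subgroup contains $Q/2$. So, except with probability $Q^{n+1}(1-1/Q)^m\leq2^{-n}$, every nonzero $y$ has a row with $P_iy=Q/2$. In that case all nontrivial Fourier coefficients $\prod_i\frac12(1+e(P_iy/Q))$ of $\xi^TP$ vanish.

For an LWE key, the inner product of the ciphertext with $s$ is $\xi\cdot d+\mu Q/2$. The terms $\xi_id_i$ are independent, symmetric and bounded by $n$. By Hoeffding's inequality, $|\xi\cdot d|\geq Q/4$ has probability at most $2\exp(-Q^2/(32mn^2))\leq2^{-n}$.
\end{proof}

Next we define a matrix $A\in\Z_Q^{(n+1)\times(n+1)}$, with rows $A_0,\ldots,A_n$, in two \emph{modes} $h\in\{0,1\}$. Take a square LWE matrix $P$ with secret $s$. In mode $0$, obtain $A$ by adding $Q/2$ to the $(0,0)$ entry of $P$. In mode $1$, let $A=P^T$. Under LWE, $A$ is pseudorandom in both modes.

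The next lemma converts $A$ into an integer matrix whose rows have bounded $\ell_1$ norm. This is what allows registers of constant dimension. It is proved in Section \ref{sec:H}.

\begin{Lem}\label{lem:H}
Let $L=\lceil\sqrt n\rceil^2$. From $A$ and $t_0\in[L]$ one can compute in polynomial time an integer matrix $H$ with a distinguished column $*$. Every row has $\ell_1$ norm at most $14$, and only column $*$ depends on $t_0$. For every sufficiently large constant $r$, the following can be done in polynomial time given $A$, $t_0$ and $s$.
\begin{enumerate}
\item[(a)] In mode $0$, let $f$ be any vector with entries in $\{0,\ldots,r-1\}$. From the integer vector $Hf$, compute $f_*\bmod 2$.
\item[(b)] In mode $1$, fix any vector $\theta$ with entries in $\T$. Let $t_0$ be uniform, and let $\nu_i\in\T$ be independent of each other and of $t_0$, with $\av|e(\nu_i)-1|^2\leq2/r$. From the values $(H^T\theta)_i+\nu_i$ for $i\neq*$, estimate $(H^T\theta)_*$ with expected error at most $C/\sqrt r+o(1)$. Here $C$ is an absolute constant.
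\end{enumerate}
\end{Lem}

Let $r\geq32$ be a power of two, to be fixed in Section \ref{sec:case2}, and let $q=r^2$.

\paragraph{The game}
An \emph{instance} is a tuple $(A,t_0,P_0,P_1)$. To draw one, the referee picks a uniform bit $h$, a matrix $A$ in mode $h$, and a uniform $t_0$. She takes the key $P_h$ to be a fresh LWE matrix and the key $P_{1-h}$ to be uniform. She keeps $h$ and the two secrets. The \emph{test} has four messages.
\begin{enumerate}
\item The referee sends $n$ independent instances, with modes $h_1,\ldots,h_n$.
\item The player sends a report for each instance.
\item The referee sends a uniform challenge $c\in\{0,1\}^n$.
\item The player answers with $b\in\{0,1\}^n$.
\end{enumerate}
From the $k$-th instance, its secrets and its report, the referee computes a bit $a_k$ by the procedure in Section \ref{sec:case1} or \ref{sec:case2}, according to $h_k$. If the procedure fails on the report, she sets $a_k=0$. The player \emph{passes} if $a_k\oplus b_k=h_kc_k$ for at least $0.8n$ indices $k$.

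In the game, two players take independent tests. If exactly one passes, she gets $1$ and her opponent gets $-1$. Otherwise both get $0$. The game is symmetric and zero-sum.

\paragraph{The quantum strategy}
The player treats the instances separately. For one instance, she takes two registers $X_i,Y_i$ for each column $i$ of $H$, and one register $R_v$ for each row $v$. All start maximally mixed, and we denote their initial positions by $x_i,y_i,z_v$. Define the orthonormal \emph{packet basis}
\[
\ket{\alpha,\beta}=\frac1{\sqrt r}\sum_{z=0}^{r-1}\omega^{r\beta z}\ket{r\alpha+z},\qquad 0\leq\alpha,\beta<r,
\]
and the observables
\[
O_0=\sum_x(-1)^x\ket{x}\bra{x},\qquad
O_1=\sum_{p=0}^{q-1}(-1)^{\lfloor2p/q\rfloor}\ket{\widehat p}\bra{\widehat p}.
\]
They anticommute, since $O_0$ shifts momentum by $q/2$. So $M_c=(O_0+(-1)^cO_1)/\sqrt2$ has eigenvalues $\pm1$. The strategy has five stages.
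\begin{enumerate}
\item[S1.] Encrypt all $x_i$ and $z_v$ under $P_0$, and all $y_i$ under $P_1$. Measure the ciphertexts. Erase the coins and the work registers.
\item[S2.] For each $i$, apply $F$ to $Y_i$, add $Y_i$ to $X_i$, and measure $Y_i$ in the packet basis. Call the outcome $(\alpha_i,\beta_i)$.
\item[S3.] For all $v$ and $i$, add $H_{vi}$ times $X_i$ to $R_v$.
\item[S4.] Measure the position of each $R_v$, and the momentum of each $X_i$ with $i\neq*$. Report all outcomes obtained so far.
\item[S5.] On the challenge bit $c$, measure $X_*$ in an eigenbasis of $M_c$. Answer $b$, where $(-1)^b$ is the eigenvalue.
\end{enumerate}
A measurement in a given basis is a one-register unitary followed by a position measurement. The strategy uses neither $h$ nor the secrets.

\begin{Thm}\label{thm:main}
There is an absolute constant $q$ for which the following hold.
\begin{enumerate}
\item The referee is classical and runs in polynomial time. The quantum strategy has polynomially many steps, taken from a fixed finite set of gates and measurements on at most two registers of dimension $q$.
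\item With probability at least $1-n2^{-n}$ over the instances, the strategy is discord-free for every challenge.
\item The strategy passes the test with probability $1-2^{-\Omega(n)}$.
\item Under the LWE assumption, every efficient classical player passes with negligible probability.
\end{enumerate}
Hence, under LWE, any two efficient classical players have negligible expected payoffs, and are at equilibrium up to a negligible amount against efficient classical deviations. Either of them gets expected payoff $1-\mathrm{negl}(n)$ by switching to the quantum strategy.
\end{Thm}

Part 1 will be clear from the construction. For parts 2 and 3 we consider one instance and assume that $P_{1-h}$ is lossy. By Lemma \ref{lem:enc}, this fails with probability at most $2^{-n}$. Decryption errors have total probability $o(1)$ and affect only the referee's bit $a$.

\subsection{Case 1: the mode is 0}\label{sec:case1}

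During the encryption the state is diagonal in position, and erasure consists of one-register steps. So S1 is discord-free, in either mode, and it ends in a state diagonal in position.

Now $P_1$ is lossy, so after S1 the registers $Y_i$ are maximally mixed and independent of everything else. Applying $F$ to them does not change the state. By Eq.\eqref{eq:add}, the additions permute the position basis. Each measurement acts on one register, which is not used again. Therefore the strategy is discord-free, and we may follow it as a classical random process in which the unmeasured registers have definite positions.

Let $y_i'$ be the position of $Y_i$ after $F$. The packet measurement gives $\alpha_i=\lfloor y_i'/r\rfloor$. So after S2 the position of $X_i$ is
\[
x_i+r\alpha_i+f_i,\qquad 0\leq f_i<r.
\]
The position reported for $R_v$ is $z_v+\sum_iH_{vi}(x_i+r\alpha_i+f_i)$ modulo $q$. The referee decrypts all $x_i$ and $z_v$, and subtracts the known terms to obtain $Hf$ modulo $q$. Each entry of $Hf$ has absolute value less than $14r<q/2$, so she knows $Hf$ over the integers. By Lemma \ref{lem:H}(a) she can compute
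\[
a=(x_*+r\alpha_*+f_*)\bmod2.
\]
Thus, except with probability $o(1)$, the register $X_*$ before S5 is an eigenvector of $O_0$ with eigenvalue $(-1)^a$.

\subsection{Case 2: the mode is 1}\label{sec:case2}

Now $P_0$ is lossy. After S1 the registers $X_i$ and $R_v$ are maximally mixed and independent of everything else. We may therefore give them independent uniform \emph{momenta}, which we write as $p_i$ and $q\theta_v$, with $\theta_v\in\T$. After $F$, the register $Y_i$ has momentum $y_i$. By Eq.\eqref{eq:add}, the additions permute the momentum basis. So the strategy is again discord-free, and we may follow it as a classical random process on momenta. This completes the proof of part 2.

After the addition in S2, $X_i$ has momentum $p_i$ and $Y_i$ has momentum $y_i-p_i$. Define $k_i\in\Z_q$ by
\[
p_i=y_i-r\beta_i+k_i.
\]
The momenta $y_i-p_i$ are independent and uniform, and
\[
|\langle\alpha,\beta\ket{\widehat p}|^2=\frac1{qr}\Big|\sum_{z=0}^{r-1}\omega^{(p-r\beta)z}\Big|^2.
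\]
Hence the $k_i$ are independent of each other and of $\theta$ and $t_0$, with
\[
\Pr[k_i=k]=\frac1{qr}\Big|\sum_{z=0}^{r-1}\omega^{kz}\Big|^2.
\]
Expanding the square gives $\av\,\omega^{k_i}=1-1/r$. So $\nu_i=-k_i/q$ satisfies $\av|e(\nu_i)-1|^2=2/r$.

After S3, the momentum $p_i'$ of $X_i$ satisfies
\begin{equation}\label{eq:mom}
\frac{p_i'}q=\frac{y_i-r\beta_i}q-\nu_i-(H^T\theta)_i\qquad\text{in }\T.
\end{equation}
The referee decrypts the $y_i$, and so she learns $(H^T\theta)_i+\nu_i$ for all $i\neq*$. Lemma \ref{lem:H}(b) gives her an estimate of $(H^T\theta)_*$. Since $\av|\nu_*|=O(r^{-1/2})$, Eq.\eqref{eq:mom} turns it into an estimate $\tau\in[0,1)$ of $p_*'/q$, with expected error $O(r^{-1/2})+o(1)$ in $\T$. She sets $a=\lfloor2\tau\rfloor$.

This differs from $\lfloor2p_*'/q\rfloor$ only if the error is at least $r^{-1/4}$, or $p_*'/q$ is within $r^{-1/4}$ of $0$ or $1/2$. The momentum $p_*'$ is uniform. By Markov's inequality, the two events together have probability $O(r^{-1/4})+o(1)$. We fix $r$ so that the first term is below $0.01$. Thus, except with probability $0.01+o(1)$, the register $X_*$ before S5 is an eigenvector of $O_1$ with eigenvalue $(-1)^a$.

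We can now prove part 3. In an eigenvector of $O_h$ with eigenvalue $(-1)^a$, anticommutation gives $\langle O_{1-h}\rangle=0$. Hence $\langle M_c\rangle=(-1)^{a+hc}/\sqrt2$, and $a\oplus b=hc$ holds with probability $\frac12+\frac1{2\sqrt2}>0.853$. Counting all the errors, each instance is won with probability at least $0.84$. The $n$ instances are independent, so Hoeffding's inequality gives part 3.

\subsection{Classical players}

We prove part 4 by rewinding, as is usual for computational Bell tests. Suppose that an efficient classical player passes with probability $\epsilon$. By fixing her best coins we may assume that she is deterministic. Her answer is then a function $b(I,c)$ of the tuple $I$ of instances and of the challenge. The bits $a_k$ do not depend on the challenge.

Draw independent challenges $c^1,\ldots,c^{100}$. By Jensen's inequality, she passes on all of them, with the same $I$, with probability at least $\epsilon^{100}$. For $y\in\{0,1\}$ put
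\[
\phi_k(y)=\Big|\frac1{100}\sum_{j=1}^{100}(-1)^{b_k(I,c^j)+yc_k^j}\Big|.
\]
Passing on $c^j$ means that $\frac1n\sum_k(-1)^{a_k+b_k(I,c^j)+h_kc^j_k}\geq0.6$. Averaging over $j$, we see that with probability at least $\epsilon^{100}$,
\begin{equation}\label{eq:event}
\frac1n\sum_k\phi_k(h_k)\geq0.6.
\end{equation}
This event can be decided efficiently from $I$, the modes and the challenges, without any LWE secret. Replacing the $2n$ LWE matrices in $I$ by uniform ones, one at a time, therefore changes its probability negligibly.

After the replacement, the modes are uniform and independent of $I$ and the challenges. Split the sum in $\phi_k$ according to the value of $c_k^j$. The identity $|S+S'|+|S-S'|=2\max(|S|,|S'|)$ gives
\[
\frac{\phi_k(0)+\phi_k(1)}2\leq\frac12+\frac12\Big|\frac1{100}\sum_j(-1)^{c_k^j}\Big|.
\]
The right-hand sides are independent for different $k$, and each has mean at most $0.55$. By Hoeffding's inequality their average is at most $0.57$, except with probability $2^{-\Omega(n)}$. Fix $I$ and such challenges. Hoeffding's inequality over the modes shows that Eq.\eqref{eq:event} has probability $2^{-\Omega(n)}$. So $\epsilon^{100}$ is negligible, and hence so is $\epsilon$.

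\subsection{Reduction to constant dimension}\label{sec:H}

It remains to prove Lemma \ref{lem:H}. We represent a number $\zeta\in\Z_Q$ by the angles $2^j\zeta/Q$, each of which is needed only to constant precision. To withstand a constant rate of large errors, we spread each angle over an expander.

\paragraph{Construction}
Let $\sigma=(\sigma_0,\ldots,\sigma_n)$ be variables over $\Z_Q$. Call the $2n+1$ linear forms $\sigma_0,\ldots,\sigma_n,A_1\sigma,\ldots,A_n\sigma$ the \emph{outputs}, and call $A_0\sigma$ the \emph{target}. The two modes have the following properties.
\begin{itemize}
\item In mode $0$, at $\sigma=s$ every output is within $n$ of $0$, and the target is within $n$ of $Q/2$.
\item In mode $1$, $A_0=d^T-\sum_{i\geq1}s_iA_i$. So the target is an integer combination of the outputs, with coefficients bounded by $n$ and computable from $A$ and $s$.
\end{itemize}
Compute the outputs and the target by a polynomial-size circuit with gates $w=w'+w''$ and $w=w'$. This is done by doubling and adding, with coefficients represented in $\{1,\ldots,Q\}$. By inserting copy gates, we arrange that each wire is used at most twice, where being an output or the target counts as a use. Write $w(\sigma)$ for the linear form on wire $w$, and $w_*$ for the target wire.

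For each wire $w$ and each $0\leq j<\ell$, introduce a variable $\Theta_{w,j}$ over $\T$, and put $\Theta_{w,\ell}=0$. The \emph{checks} are the following integer linear forms:
\begin{align*}
&\text{(D)}\quad 2\Theta_{w,j}-\Theta_{w,j+1}&&\text{for each wire and } 0\leq j<\ell,\\
&\text{(G)}\quad \Theta_{w,j}-\Theta_{w',j}-\Theta_{w'',j}&&\text{for each gate and } 0\leq j<\ell,\\
&\text{(O)}\quad \Theta_{w,j}&&\text{for each output wire and } 0\leq j\leq\ell/2.
\end{align*}
For a copy gate the term in $w''$ is omitted, here and below.

Take an explicit $8$-regular expander on $[L]$ \cite{GG81}, and orient its edges. For $g\in\mathbb{C}^L$, let $\|g\|^2$ be the average of $|g_t|^2$. The spectral gap gives an absolute constant $C_0$ such that
\begin{equation}\label{eq:poincare}
\|g-\av_tg_t\|\leq C_0\big(\av_{(t,t')}|g_t-g_{t'}|^2\big)^{1/2},
\end{equation}
where $(t,t')$ is a uniform edge.

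Replace each $\Theta_{w,j}$ by $L$ variables $\theta_{w,j,t}$. These index the rows of $H$. A column of $H$ is a linear form in them, and the columns are:
\begin{itemize}
\item $\theta_{w,j,t}-\theta_{w,j,t'}$, for each $(w,j)$ and each edge $(t,t')$;
\item each check evaluated on the variables $\theta_{\cdot,\cdot,t}$, for each $t$;
\item the distinguished column $\theta_{w_*,0,t_0}$.
\end{itemize}
A variable has total weight at most $3$ in the checks (D), $1$ in the gate defining its wire, $2$ in the uses of that wire, and $8$ in the edges. So every row has $\ell_1$ norm at most $14$.

\paragraph{Proof of (a)}
Put $\vartheta_{w,j,t}=2^jw(s)/Q\in\T$. The edge columns and the columns of types (D) and (G) vanish at $\vartheta$. The absolute values of the columns of type (O) sum to at most
\[
(2n+1)L\sum_{j\leq\ell/2}\frac{2^jn}Q=O(n^3/\sqrt Q)=o(1).
\]
The distinguished column has value $1/2+o(1)$. Since $Hf$ is known over the integers, we can compute
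\[
\vartheta\cdot Hf=\sum_if_i(H^T\vartheta)_i=f_*/2+o(1)\qquad\text{in }\T.
\]
This determines the parity of $f_*$.

\paragraph{Proof of (b)}
Let $\eta=2/\sqrt r$. All constants in $O(\eta)$ below are absolute. Divide the columns other than $*$ into blocks, where a block consists of the edges for one pair $(w,j)$ or of the $L$ copies of one check. There are polynomially many blocks, each of size at least $n$. By Hoeffding's inequality, with probability $1-o(1)$ the average of $|e(\nu_i)-1|^2$ over every block is at most $\eta^2$. We assume this event from now on.

\emph{Step 1: synchronizing the copies.} Fix $(w,j)$ and let $\psi_t=e(\theta_{w,j,t})$. Each edge column $i$ gives us $o_{tt'}=\psi_t\overline{\psi_{t'}}\,e(\nu_i)$. The seminorm
\[
N(g)=\big(\av_{(t,t')}|g_t-o_{tt'}g_{t'}|^2\big)^{1/2}
\]
satisfies $N(g)\leq2\|g\|$ and $N(\psi)\leq\eta$. By approximately minimizing the known Hermitian form $N^2$, we find $g$ with $\|g\|=1$ and $N(g)\leq2\eta$.

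We have $\big||g_t|-|g_{t'}|\big|\leq|g_t-o_{tt'}g_{t'}|$. By Eq.\eqref{eq:poincare}, the vector $(|g_t|)_t$ is within $O(\eta)$ of a constant, and this constant is $1-O(\eta)$ because $\|g\|=1$. Put $u_t=g_t/|g_t|$, or $u_t=1$ if $g_t=0$. Then $\|u-g\|=O(\eta)$, and so $N(u)=O(\eta)$. Moreover,
\[
|\psi_t\overline{u_t}-\psi_{t'}\overline{u_{t'}}|\leq|\psi_t-o_{tt'}\psi_{t'}|+|u_t-o_{tt'}u_{t'}|.
\]
By Eq.\eqref{eq:poincare} again, $(\psi_t\overline{u_t})_t$ is within $O(\eta)$ of a constant, which we may take to have modulus one. So there is an unknown angle $\Theta_{w,j}$ with
\begin{equation}\label{eq:sync}
\big\|\,e(\theta_{w,j,\cdot})-e(\Theta_{w,j})\,u_{w,j,\cdot}\,\big\|=O(\eta),
\end{equation}
where the vector $u_{w,j,\cdot}=u$ is known.

Now take a check $\sum\kappa_{w,j}\Theta_{w,j}$, so that $\sum|\kappa_{w,j}|\leq3$. Apply $e(\cdot)$ to the observed value of its $t$-th copy, divide by $\prod u_{w,j,t}^{\kappa_{w,j}}$, and average over $t$. By Eq.\eqref{eq:sync} and the triangle inequality, the result is within $O(\eta)$ of $e(\sum\kappa_{w,j}\Theta_{w,j})$. Thus we obtain rational estimates of \emph{all} the checks at $\Theta$, each with error at most some $\varepsilon=O(\eta)$. For large $r$ we have $\varepsilon<1/24$.

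\emph{Step 2: recovering elements of $\Z_Q$.} For each wire, choose angles $\Phi_{w,j}$ with $\Phi_{w,\ell}=0$, such that $2\Phi_{w,j}-\Phi_{w,j+1}$ equals the estimate of the corresponding check (D). This is done by halving, for $j$ from $\ell-1$ down to $0$. The differences $\Delta_j=\Theta_{w,j}-\Phi_{w,j}$ satisfy $\Delta_\ell=0$ and $|2\Delta_j-\Delta_{j+1}|\leq\varepsilon$. We claim that some $\zeta_w\in\Z_Q$ satisfies
\begin{equation}\label{eq:shadow}
|\Theta_{w,j}-\Phi_{w,j}-2^j\zeta_w/Q|\leq\varepsilon\qquad\text{for all }j.
\end{equation}
Indeed, suppose that $\zeta$ works for all indices above $j$. Then $2\Delta_j$ is within $2\varepsilon$ of $2^{j+1}\zeta/Q$. So $\Delta_j$ is within $\varepsilon$ of $2^j\zeta/Q$ or of $2^j\zeta/Q+1/2$. In the second case add $Q/2^{j+1}$ to $\zeta$, which does not affect the higher indices. The claim follows by downward induction.

We now use Kitaev's observation \cite{Kit95}: estimates of $\alpha,2\alpha,\ldots,2^J\alpha\in\T$ with error $\varepsilon'<1/6$ yield $\alpha$ with error $\varepsilon'2^{-J}$. To see this, halve the current estimate of $2^{j+1}\alpha$. This gives two antipodal candidates for $2^j\alpha$. One has half the error, and it is the only one within $3\varepsilon'/2<1/4$ of the given estimate of $2^j\alpha$.

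By Eq.\eqref{eq:shadow}, the checks (G) give $2^j(\zeta_w-\zeta_{w'}-\zeta_{w''})/Q$ with error $4\varepsilon$ for all $j<\ell$. Hence they give $\zeta_w-\zeta_{w'}-\zeta_{w''}$ exactly. Similarly, the checks (O) give $\zeta_w/Q$ with error at most $1/\sqrt Q$ for every output wire.

\emph{Step 3: using the secret.} Let $\sigma$ consist of the values $\zeta_w$ on the input wires. Going through the gates in order, we compute $\zeta_w-w(\sigma)$ exactly for every wire. So we know every output at $\sigma$ with error at most $\sqrt Q$. In mode $1$ this gives the target with error at most $(2n+1)n\sqrt Q=o(Q)$. Hence we know $\zeta_{w_*}/Q$ with error $o(1)$, and by Eq.\eqref{eq:shadow} we know $\Theta_{w_*,0}$ with error $\varepsilon+o(1)$.

Finally, add to this estimate the angle of $u_{w_*,0,t_0}$. Nothing before this point depends on $t_0$. So Eq.\eqref{eq:sync} shows that the result estimates $\theta_{w_*,0,t_0}=(H^T\theta)_*$ with expected error $O(\eta)+o(1)$. This proves Lemma \ref{lem:H}, and with it Theorem \ref{thm:main}. \qed

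\section{Qubits and non-interactive computation}

Theorem \ref{thm:main} has two corollaries. The first shows that no entanglement is hidden inside the registers or the gates. It concerns entanglement only, since the individual qubits may have discord.

\begin{Cor}
Write each register as $\log_2q$ qubits. The strategy of Theorem \ref{thm:main} can be implemented with one- and two-qubit gates and intermediate one-qubit measurements so that, with probability at least $1-n2^{-n}$ over the instances, the state of all the qubits is fully separable after every step.
\end{Cor}
\begin{proof}
Position and momentum states are product states of qubits, since
$\ket{\widehat p}=\bigotimes_j(\ket0+\omega^{2^jp}\ket1)/\sqrt2$.
So it suffices to implement each operation without entangling the inputs that occur in the classical processes of Cases 1 and 2. Note that a controlled gate does not entangle a product state whose control is $\ket0$ or $\ket1$, and that either qubit of a controlled phase can be regarded as the control.

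The standard circuit for $F$ treats the qubits from the most significant down. It applies to each a Hadamard gate and then controlled phases with the lower qubits, and it ends by reversing their order. On a position state, the lower qubit of each controlled phase is $\ket0$ or $\ket1$. On a momentum state the upper one is, because the output is a position state and that qubit meets only diagonal gates and swaps after its Hadamard gate. The inverse circuit passes through the same states in reverse order.

An addition consists of $F$ on the second register, the diagonal gate $\omega^{kxx'}$, and $F^{-1}$ on the second register \cite{Dra00}. The diagonal gate is a product of controlled phases between the two registers. While it acts, the first register has a definite position in mode $0$, and the second has one in mode $1$.

The encryption can use Toffoli gates, whose two-qubit decomposition in \cite{BBC+95} keeps all controls classical on classical inputs. The packet measurement measures the upper half of the qubits directly, and the lower half by the semiclassical Fourier transform \cite{GN96}. The latter uses only one-qubit operations controlled by earlier outcomes. Finally, $F^{-1}$ turns $O_0$ and $O_1$ into the Pauli operators $X$ and $Z$ of the top qubit, so $M_c$ becomes a one-qubit observable.
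\end{proof}

The second corollary removes the interaction, by the method of Fiat and Shamir \cite{FS86}.

\begin{Cor}
Assume LWE. In the random oracle model there is a search problem, with efficiently sampled inputs and an efficient classical verifier who holds the sampling secrets, such that:
\begin{enumerate}
\item efficient classical algorithms solve it with negligible probability;
\item a polynomial-size circuit on registers of constant dimension, with intermediate measurements and one classical oracle query, solves it with probability $1-2^{-\Omega(n)}$. The circuit is discord-free except with probability $n2^{-n}$ over the input.
\end{enumerate}
\end{Cor}
\begin{proof}
The input is the tuple $I$ of instances. The task is to output reports and answers that pass the test when $c$ is the oracle's value on $I$ and the reports. The circuit obtains $c$ by a query on measured registers. To perform S5, it takes two maximally mixed registers $S_0,S_1$ and swaps $X_*$ with $S_c$, controlled on the challenge bit. In either mode, these controlled swaps permute a product basis in which the state is diagonal. It then measures $M_0$ on $S_0$ and $M_1$ on $S_1$, and answers with the outcome for $S_c$.

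A classical algorithm making $T$ queries gives a player for the interactive test. She simulates the oracle, guesses which query first contains the final reports, sends those reports, and uses the challenge as the oracle's reply. Allowing one extra query at the end, she loses a factor of at most $T+1$. Part 4 of Theorem \ref{thm:main} now applies.
\end{proof}

We finally turn to circuits that are discord-free at the level of single qubits. Here we need neither interaction nor an oracle, but we rule out only very accurate simulation.

\begin{Thm}\label{thm:qubit}
Assume subexponential LWE. Consider discord-free circuits on qubits, made of one- and two-qubit Clifford gates, $T$ gates, Toffoli gates and intermediate measurements. Suppose that a classical algorithm samples the outcomes of every such circuit within total variation distance $\epsilon$, in time polynomial in the circuit size and $\log(1/\epsilon)$. Then the polynomial hierarchy collapses.
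\end{Thm}
\begin{proof}
We use $\mathsf{PostBQP}=\mathsf{PP}$ \cite{Aar05}, and the fact that $\mathsf{PP}\subseteq\mathsf{PostBPP}$ collapses the hierarchy \cite{BJS11}. Fix a language in $\mathsf{PP}$ and an input. Take a circuit of Clifford and $T$ gates that decides it with bounded error, after postselection on an event of probability at least $2^{-\mathrm{poly}}$. Replace each $T$ gate by a CNOT onto a fresh qubit. At the very end, that qubit undergoes $T$ and a Hadamard gate and is postselected on $0$.

This gives a circuit $V$ on $t$ qubits, consisting of Clifford gates followed by one-qubit gates and measurements. Let $p_k$ be its output distribution on input $\ket k$, for $k\in\Z_2^t$. By adding idle qubits, we may assume that $t$ exceeds the number of gates and the input length, and that the postselected event has $p_0$-probability at least $2^{-t}$. Put $n=\lceil(3t)^{1/\delta}\rceil$.

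Let $G$ be the set of vectors of weight one or two in $\Z_2^t$. Given keys $(P_g)_{g\in G}$, consider the following circuit. It takes uniform bits $\mu_g$, writes $k=\sum_g\mu_gg$ into $t$ data qubits, and encrypts each $\mu_g$ under $P_g$. It measures the ciphertexts, and erases the $\mu_g$, the coins and the work qubits. Then it runs $V$ on the data, with outcome $z$. The string $k$ is uniform. So, whatever the keys are, for every $\gamma\in\Z_2^t$ and every event $S$,
\begin{equation}\label{eq:fourier}
\av\big[(-1)^{\gamma\cdot k}1_S(z)\big]=2^{-t}\sum_k(-1)^{\gamma\cdot k}p_k(S).
\end{equation}

Say that the keys have \emph{type} $\gamma$ if $P_g$ is an LWE matrix when $\gamma\cdot g=1$, and is uniform otherwise. Except with probability $t^22^{-n}$, all the uniform keys are lossy. We claim that the circuit is then discord-free. This is clear until $V$ starts. The vectors of $G$ orthogonal to $\gamma$ span $\gamma^\perp$. So, given the ciphertexts $y$, the distribution of $k$ is invariant under shifts by $\gamma^\perp$. The state of the data given $y$ is therefore $2^{-t}(I+\lambda_yZ^\gamma)$ for some real $\lambda_y$, with $\lambda_y=0$ if $\gamma=0$. The Clifford gates turn $Z^\gamma$ into another signed Pauli string. The final one-qubit steps keep it a tensor product of Hermitian operators. This operator does not depend on $y$, which proves the claim.

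Now consider the following classical algorithm. It draws \emph{all} keys as LWE matrices, and runs the assumed sampler on the circuit with $\epsilon=2^{-n}$, stopping it at its time bound. It decrypts the returned ciphertexts to bits $\tilde\mu_g$. It outputs $\tilde k=\sum_g\tilde\mu_gg$ and the returned outcome $\tilde z$. The circuit need not be discord-free for these keys, so the sampler's guarantee does not apply directly.

However, the quantity $(-1)^{\gamma\cdot\tilde k}1_S(\tilde z)$ can be computed from the secrets of only those keys with $\gamma\cdot g=1$. Replacing the other keys by uniform ones thus changes its expectation by $O(t^22^{-n^\delta})$. The keys then have type $\gamma$, and the guarantee does apply. Together with Lemma \ref{lem:enc}, this shows that the original expectation is within $O(t^22^{-3t})$ of Eq.\eqref{eq:fourier}, for every $\gamma$. Averaging over $\gamma$ gives
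\[
\Pr[\tilde k=0,\ \tilde z\in S]=2^{-t}p_0(S)+O(t^22^{-3t}).
\]
We use this with $S$ the postselected event, and with its intersection with acceptance. Both are efficiently decidable, as the key replacement requires. The error is $o(2^{-2t})$, while the first main term is at least $2^{-2t}$. So postselecting on $\tilde k=0$ and on the original event decides the language with bounded error. Hence $\mathsf{PP}\subseteq\mathsf{PostBPP}$.
\end{proof}

\section{Conclusion}

Under LWE, a player with mixed inputs and intermediate measurements can win a fair classical game against all efficient classical opponents without holding any discord. On almost every instance her computation is a classical random process, and anyone who knew the bit $h$ could simulate it. But the process takes place in one of two bases, and no efficient classical player can tell which. So the existence of a classical description at every step does not imply an efficient classical simulation.

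We leave two questions open. (1) Can the advantage of Theorem \ref{thm:main}, which tolerates constant error, be obtained by circuits that are discord-free at the level of single qubits? (2) Can a discord-free circuit have a superpolynomial advantage when all its measurements come at the end?

\end{document}
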